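# Unshrinking large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic shrinkage estimator of Ledoit and Wolf (2022) divides each sample eigenvalue by the squared amplitude of an analytic signal and makes no use of the phase. This paper asks whether information is lost in the process. We construct an "unshrinking" map, a convex program in which the shrunken eigenvalues serve as the masses of mutually repelling particles. Suppose that the ratio of dimension to sample size tends to $c\neq1$ and that the population eigenvalues stay bounded away from zero and infinity. Then the map recovers the sample spectrum from any estimator that tracks the optimal formula. It also recovers the sample covariance matrix in normalized trace norm, unless the limiting population spectrum is a point mass. The reason is that the optimally shrunken spectra of two populations are *at least as far apart* as their limiting sample spectra, in Bures–Wasserstein distance. For $c<1$ this extends to every convex homogeneous divergence, including the 1-Wasserstein distance, for which it fails at every $c>1$. For normal data, the Bures–Wasserstein inequality holds in expectation in finite samples, for all positive-definite covariance matrices, up to an explicit remainder of order $1/n$. For $c<1$ we also obtain a lower bound on the gain of quadratic over linear shrinkage.

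**Keywords:** Bures–Wasserstein distance; large-dimensional asymptotics; logarithmic equilibrium; nonlinear shrinkage; signal amplitude

## 1. Introduction

Sample eigenvalues are too spread out, and shrinkage pulls them together. This principle unites the estimator of Stein (1986), the linear rule of Ledoit and Wolf (2004), and the nonlinear rules that descend from Ledoit and Péché (2011). It suggests that shrinkage erases detail: two different spectra should look more alike after treatment than before, and a user who is handed only the shrunken matrix should be unable to get back to the sample covariance matrix.

The formula of Ledoit and Wolf (2022) sharpens this suspicion. It combines their "Stein shrinker" and its conjugate into a complex signal, of which it retains only the amplitude. Moreover, the user does not know the points at which the amplitude was evaluated, since these are the missing sample eigenvalues. Undoing quadratic shrinkage is thus a problem of phase retrieval on an unknown set.

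We show that this problem has a unique and stable solution in the large-dimensional limit, for any concentration $c\ne1$. The quadratic formula turns out to be equivalent to a balance of forces that is *linear* in the shrunken eigenvalues. Given those eigenvalues, the balance is the first-order condition of a convex program whose solution is the sample spectrum.

Comparing two such balances shows that the suspicion above points in the wrong direction. Optimal shrinkage compresses each spectrum, but it never reduces the Bures–Wasserstein distance between two spectra. For the 1-Wasserstein distance, the same statement is true for all populations when $c<1$ and false when $c>1$. These asymptotic statements concern population spectra with compact support in $(0,\infty)$. For normal data we also prove a finite-sample inequality that places no restriction on dimension, sample size, or condition number.

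The existing theory concerns the passage from sample eigenvalues to shrunken ones. Ledoit and Péché (2011) identified the limit. Ding, Li and Yang (2024) and Lin and Pan (2024) treated individual eigenvectors, the latter with rates. Février, Nica and Szpojankowski (2024) placed the formula in free probability, and Bodnar, Derumigny and Parolya (2026) approximated it by polynomials. We are not aware of earlier work on the reverse passage, or of a proof that the shrunken spectrum identifies the population spectrum.

The closest mathematical precedent is Theorem 2.5 of Bahr and Boschert (2021), a free analogue of the moment-measure theorem of Cordero-Erausquin and Klartag (2015). By minimizing a logarithmic energy, it recovers a free Gibbs measure with convex potential, up to translation, from the distribution of its Hilbert transform. That corresponds to inverting a shrinker alone. Here the conjugate enters as well, the data appear as weights inside the energy, and we obtain stability with the best possible constant. Two older ideas also inform the construction: the electrostatic description of Laguerre zeros due to Stieltjes (Szegő, 1975, Section 6.7), and the exchange of a modulus condition for an equation in Hilbert transforms, familiar from water waves (Shargorodsky and Toland, 2008).

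Section 2 defines the unshrinking map and gives the finite-sample results. Section 3 shows that it inverts quadratic shrinkage. Section 4 treats other distances and draws a consequence for linear shrinkage. Section 5 shows what changes when the dimension exceeds the sample size. Section 6 concludes.

## 2. Finite-sample analysis

### 2.1. General setup

Let $Y$ be an $n\times p$ matrix of mean-zero observations with positive-definite covariance matrix $\Sigma$. Write
$$S:=Y'Y/n=\sum_{i=1}^p\lambda_iu_iu_i',\qquad \lambda_1\le\dots\le\lambda_p .$$
Put $q:=\min(n,p)$, $r:=p-q$, and $I:=\{r+1,\dots,p\}$. The first $r$ sample eigenvalues vanish.

A vector $x\in\mathbb R^p$ is identified with the step function $s\mapsto x_{\lceil ps\rceil}$ on $(0,1)$, so that $\|x\|_1=p^{-1}\sum_i|x_i|$.

**Definition 2.1 (Distances).** For nonnegative integrable functions $X_1,X_2$ on $(0,1)$ and $\alpha\in(0,1)$, let
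$$R_\alpha(X_1,X_2):=\int_0^1\big[\alpha X_1+(1-\alpha)X_2-X_1^\alpha X_2^{1-\alpha}\big],\qquad B(X_1,X_2):=\big\|\sqrt{X_1}-\sqrt{X_2}\big\|_2 .$$

Thus $B^2=2R_{1/2}$. For vectors, $B$ is the normalized Bures–Wasserstein distance between the corresponding diagonal matrices. For quantile functions, $\|X_1-X_2\|_1$ is the 1-Wasserstein distance.

### 2.2. The Stein shrinker

For $p\le n$ and distinct positive eigenvalues, Stein's shrunken inverse eigenvalues (Ledoit and Wolf, 2022, Theorem 2.1) are
$$\xi_i(\lambda):=\frac{n-p+1}{n\lambda_i}+\frac2n\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$
A standard monotonicity argument shows that this formula is injective.

**Proposition 2.1.** *For $p\le n$ and strictly increasing positive vectors $\lambda,\tilde\lambda$,*
$$\|\xi(\lambda)-\xi(\tilde\lambda)\|_1\ge\frac{n-p+1}{n}\,\|1/\lambda-1/\tilde\lambda\|_1 .$$

*Proof.* Sum $\xi_i(\lambda)-\xi_i(\tilde\lambda)$ over $A:=\{i:\lambda_i<\tilde\lambda_i\}$. Interactions within $A$ cancel. For $i\in A$ and $j\notin A$, the numbers $\lambda_i-\lambda_j<\tilde\lambda_i-\tilde\lambda_j$ have the same sign, so the pair contributes a positive amount. The sum is therefore at least $\frac{n-p+1}{n}\sum_{i\in A}(1/\lambda_i-1/\tilde\lambda_i)$. Exchange the two vectors and add. □

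The argument depends on the additivity of the interactions, which squaring the amplitude destroys. The quadratic formula needs a different approach. All remaining proofs are in the supplementary material.

### 2.3. The unshrinking map

**Definition 2.2 (Unshrinking).** For $\delta\in(0,\infty)^p$ and $i\in I$, let
$$\omega_i:=\frac1n\Big[(n-q+1)\delta_i+\sum_{j\le r}\delta_j\Big].$$
Then $\mathcal U_n(\delta):=(0,\dots,0,\mu_{r+1},\dots,\mu_p)$, where $0<\mu_{r+1}<\dots<\mu_p$ minimizes
$$\sum_{i\in I}\mu_i-\sum_{i\in I}\omega_i\log\mu_i-\frac1n\sum_{i<j\text{ in }I}(\delta_i+\delta_j)\log(\mu_j-\mu_i).\tag{2.1}$$

This convex program has no tuning parameter. Its first-order conditions are
$$\frac{\omega_i}{\mu_i}+\frac1n\sum_{j\in I\setminus\{i\}}\frac{\delta_i+\delta_j}{\mu_i-\mu_j}=1,\qquad i\in I.\tag{2.2}$$
Particle $i$ has mass $\delta_i$. It is repelled by the other particles and by the origin, and a unit force holds it back.

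For $p\le n$, the Stein shrinker becomes visible on rewriting (2.2) as
$$\delta_i\,\xi_i(\mu)=1+\frac1n\sum_{j\ne i}\frac{\delta_i-\delta_j}{\mu_i-\mu_j}.$$
If all masses equal one, the $n\mu_i$ are the zeros of the Laguerre polynomial $L_q^{(|n-p|)}$. Unshrinking the identity matrix therefore produces a discrete Marčenko–Pastur law.

**Theorem 2.1.** *For all $n,p\ge1$ and $\delta\in(0,\infty)^p$, the minimizer of (2.1) exists and is unique. The vector $\mu=\mathcal U_n(\delta)$ satisfies $\sum_i\mu_i=\sum_i\delta_i$ and $\mu_p\le8\max(1,p/n)\max_i\delta_i$. For every $\tilde\delta\in(0,\infty)^p$ and $\alpha\in(0,1)$,*
$$R_\alpha\big(\mathcal U_n(\delta),\mathcal U_n(\tilde\delta)\big)\le R_\alpha(\delta,\tilde\delta).\tag{2.3}$$

In particular, unshrinking never amplifies an error measured by $B$. Proportional inputs give equality.

### 2.4. The finite-sample oracle

Under the Frobenius, Inverse Stein, and Minimum Variance losses, the best replacement for $\lambda_i$ is the oracle $d_i:=u_i'\Sigma u_i$ (Ledoit and Wolf, 2022, Propositions 4.1–4.3). For $i\le r$, we replace $d_i$ by its average over the null space of $S$.

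**Theorem 2.2.** *Let $n,p\ge1$. Consider two independent samples of size $n$ from $N(0,\Sigma)$ and $N(0,\tilde\Sigma)$, where $\Sigma,\tilde\Sigma$ are arbitrary positive-definite matrices. Their eigenvalues $\lambda,\tilde\lambda$ and oracles $d,\tilde d$ satisfy*
$$\mathbb E\,B^2(\lambda,\tilde\lambda)\le\mathbb E\,B^2(d,\tilde d)+\frac{\mathsf{Tr}\,\Sigma+\mathsf{Tr}\,\tilde\Sigma}{np}.\tag{2.4}$$
*For every nonrandom $\delta\in(0,\infty)^p$,*
$$\mathbb E\,B^2\big(\lambda,\mathcal U_n(\delta)\big)\le\mathbb E\,B^2(d,\delta)+\frac{\mathsf{Tr}\,\Sigma+\sum_i\delta_i}{np}.\tag{2.5}$$
*Both bounds remain true with $\mathbb E[d\mid\lambda]$ and $\mathbb E[\tilde d\mid\tilde\lambda]$ in place of $d$ and $\tilde d$.*

Some remainder is necessary in (2.4), as the choice of two identity matrices shows.

**Remark 2.1.** For any positive estimator $\hat\delta$, inequality (2.3) gives $B(\lambda,\mathcal U_n(\hat\delta))\le B(\lambda,\mathcal U_n(\delta))+B(\delta,\hat\delta)$. For normal data, any mean-square rate at which $d$ and $\hat\delta$ approach a common nonrandom vector therefore carries over to the recovered sample eigenvalues, up to the remainder in (2.5). □

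## 3. Inverting quadratic shrinkage

### 3.1. The amplitude formula

Fix a concentration $c\in(0,\infty)\setminus\{1\}$. Put $s_0:=(1-1/c)_+$ and $J:=(s_0,1)$. By a *spectrum* we mean a compactly supported distribution $F$ on $[0,\infty)$ that has mass $s_0$ at zero and a density $f$ on $(0,\infty)$. Its quantile function is $Q_F$. On the upper half-plane $\mathbb C^+$, define
$$w(z):=1+c\int\frac{y}{z-y}\,dF(y).\tag{3.1}$$
For almost every $x>0$ this function has the finite nonzero boundary value
$$w(x)=1-c+c(\theta-\mathrm i\theta^*),\qquad\theta:=PV\!\int\frac{x}{x-y}\,dF(y),\qquad\theta^*:=\pi xf(x).$$
Here $\theta$ and $\theta^*$ are the limiting Stein shrinker and its conjugate, evaluated at $1/x$. The limiting form of quadratic shrinkage (Ledoit and Wolf, 2022, Equations (4.12) and (5.1)) is
$$\delta_F(x):=\frac{x}{|w(x)|^2}\quad(x>0),\qquad\delta_F(0):=\Big[c(c-1)\int_{(0,\infty)}\frac{dF(y)}y\Big]^{-1}\quad(c>1).\tag{3.2}$$

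**Definition 3.1 (Shrunken Profile).** The shrunken profile of $F$ is $D_F:=\delta_F\circ Q_F$. We call $F$ *trace-preserving* if $\int_0^1D_F=\int_0^1Q_F$.

The profile lists the shrunken eigenvalues by rank and does not record the original eigenvalues. Trace preservation says that the rescaling factor in Equation (4.15) of Ledoit and Wolf (2022) equals one.

### 3.2. Retrieving the phase

The next theorem involves no sampling model.

**Theorem 3.1.** *Let $c\ne1$.*

*(a) Any two trace-preserving spectra satisfy, for every $\alpha\in(0,1)$,*
$$R_\alpha(Q_{F_1},Q_{F_2})\le R_\alpha(D_{F_1},D_{F_2}),\tag{3.3}$$
*with equality if and only if one is a rescaling of the other.*

*(b) Let $D$ be a measurable function on $(0,1)$ that is bounded away from zero and infinity and constant on $(0,s_0)$. There is exactly one trace-preserving spectrum $F$ with $D_F=D$ almost everywhere.*

*(c) For $D$ and $F$ as in (b), if $p/n\to c$ and $\delta_n\in(0,\infty)^p$ satisfies $\|\delta_n-D\|_1\to0$, then $\|\mathcal U_n(\delta_n)-Q_F\|_1\to0$.*

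The shrunken profile can thus be prescribed freely within this class. It determines $F$, and with it both the shrinker and its conjugate.

### 3.3. Large-dimensional asymptotics

**Assumption 3.1 (Dimension).** $p/n\to c\in(0,\infty)\setminus\{1\}$.

**Assumption 3.2 (Data).** $Y=X\Sigma^{1/2}$, where the entries of $X$ are independent draws from a fixed distribution with mean zero, variance one, and finite fourth moment. The eigenvalues of the nonrandom matrix $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$.

From now on, a *population spectrum* is a distribution $H$ with compact support in $(0,\infty)$. The empirical distribution of the sample eigenvalues converges to a spectrum $F=F_{c,H}$ (Silverstein, 1995), and $\lambda_p$ stays bounded (Yin, Bai and Krishnaiah, 1988). Hence $\|\lambda-Q_F\|_1\to0$ in probability.

We need two auxiliary facts. The first is essentially the identity of Ledoit and Péché (2011), and the second follows from the Cauchy–Schwarz inequality.

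**Proposition 3.1.** *Let $c\ne1$, let $H$ be a population spectrum, and let $F=F_{c,H}$. Then $F$ is trace-preserving. On the set $\{f>0\}$, enlarged by the point $0$ if $c>1$, the function $\delta_F$ takes values in the convex hull of the support of $H$. It is strictly increasing there unless $H$ is a point mass.*

Consequently, $D_F$ is almost everywhere the quantile function of the shrunken eigenvalues. Their unordered collection is all that one needs to know.

**Corollary 3.1.** *For $c\ne1$, the optimally shrunken spectra of two populations are at least as far apart in the distance $B$ as their limiting sample spectra. Given $c$, the distribution of the optimally shrunken eigenvalues determines $H$.*

### 3.4. Recovering the sample covariance matrix

Consider an estimator $\hat\Sigma=\sum_i\hat\delta_iu_iu_i'$ with positive eigenvalues. We say that it *tracks the optimal formula* if
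$$\|\hat\delta-D_F\|_1\to0\quad\text{in probability}.\tag{3.4}$$
By bounded convergence, this holds for every shrinkage function that satisfies Assumption 3.3 of Ledoit and Wolf (2022) with limit $\delta_F$. That is the framework in which they establish the optimality of quadratic shrinkage.

Suppose that only $\hat\Sigma$ and $n$ are available. Take any spectral decomposition $\hat\Sigma=\sum_i\hat\delta^{\uparrow}_iv_iv_i'$ with nondecreasing eigenvalues, and set
$$\mu:=\mathcal U_n(\hat\delta^\uparrow),\qquad\check S:=\sum_i\mu_iv_iv_i'.$$

**Theorem 3.2.** *Under Assumptions 3.1–3.2 and (3.4), $\|\mu-\lambda\|_1\to0$ in probability. If $H$ is not a point mass, then*
$$p^{-1}\|\check S-S\|_{\mathrm{tr}}\to0\quad\text{in probability},$$
*where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. If, in addition, $\max_i\hat\delta_i$ is bounded in probability, then $p^{-1}\mathsf{Tr}[(\check S-S)^2]\to0$ in probability.*

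The exception is unavoidable. If $H$ is a point mass at $\tau$, then $\tau$ times the identity matrix satisfies (3.4) and says nothing about the sample eigenvectors.

## 4. Expansion under alternative distances

### 4.1. Convex divergences

When $c<1$, much more than (3.3) is true.

**Theorem 4.1.** *Let $c<1$. For population spectra $H_1,H_2$, let $Q_k$ and $D_k$ be the quantile function and the shrunken profile of $F_{c,H_k}$. For every convex $\chi:(0,\infty)\to\mathbb R$,*
$$\int_0^1Q_1\,\chi(Q_2/Q_1)\le\int_0^1D_1\,\chi(D_2/D_1).\tag{4.1}$$

The choices $\chi(x)=|x-1|$, $(x-b)_+$, and $(a-x)_+$ give the following.

**Corollary 4.1.** *In the setting of Theorem 4.1, $\|Q_1-Q_2\|_1\le\|D_1-D_2\|_1$. If $aD_1\le D_2\le bD_1$ almost everywhere, then $aQ_1\le Q_2\le bQ_1$.*

For example, let $H_1$ be the point mass at one. The ratio of each limiting sample quantile to the corresponding Marčenko–Pastur quantile must then lie between the smallest and largest *shrunken* eigenvalues. The Courant–Fischer theorem gives such a bound in terms of the extreme *population* eigenvalues. By Proposition 3.1, the new interval is contained in the classical one.

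### 4.2. The gain over linear shrinkage

Let $H$ have mean $m$ and variance $\kappa m^2>0$. The linear rule of Ledoit and Wolf (2004) has the limiting form
$$\ell(x):=(1-\varrho)x+\varrho m,\qquad\varrho:=\frac{c}{c+\kappa}.$$
By the Ledoit–Péché formula, its limiting Frobenius loss exceeds that of quadratic shrinkage by $\int(\ell-\delta_F)^2dF$.

Among populations with the same mean and variance, $\ell$ multiplies 1-Wasserstein distances by $1-\varrho<1$. Corollary 4.1 says that an optimal rule cannot do this, and the discrepancy can be quantified. Let $H^\circ$ be the law of $m(1-\gamma)/Z$, where $Z$ is Marčenko–Pastur with mean one and parameter $\gamma:=\kappa/(1+\kappa)$. This inverse-Wishart spectrum has the same mean and variance as $H$, and linear shrinkage is known to be optimal for it (see Bun, Bouchaud and Potters, 2017).

**Corollary 4.2.** *Let $c<1$, and let $H$ be a population spectrum that is not a point mass. With $F=F_{c,H}$ and $F^\circ=F_{c,H^\circ}$,*
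$$\int(\ell-\delta_F)^2\,dF\ \ge\ \varrho^2\,\|Q_F-Q_{F^\circ}\|_1^2 .$$

The right-hand side is positive unless $H=H^\circ$. It involves only the concentration and the quantiles and first two moments of the sample spectrum, so estimating it requires no smoothing.

## 5. Singular case

Theorems 2.1–2.2 and 3.1–3.2 allow $p>n$, whereas Theorem 4.1 does not. The restriction is necessary, and every nondegenerate population supplies a counterexample.

**Theorem 5.1.** *Let $c>1$, and let $H_1$ be a population spectrum that is not a point mass. Let $H_2$ be the point mass at $\delta_{F_1}(0)$, where $F_1=F_{c,H_1}$. In the notation of Theorem 4.1, $D_1\ge D_2$ almost everywhere, but $Q_1<Q_2$ on a set of positive measure. Moreover,*
$$\|Q_1-Q_2\|_1>\|D_1-D_2\|_1 .$$

The cause is the formula for the null eigenvalues. It forces the two nonzero sample spectra to have the same harmonic mean, so their quantile functions must cross.

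## 6. Conclusion

In the large-dimensional limit with $c\ne1$, the amplitude used by quadratic shrinkage is enough to retrieve the phase. The shrunken eigenvalues are the masses that hold the sample eigenvalues in equilibrium. Solving for the equilibrium reverses the shrinkage without amplifying errors in Bures–Wasserstein distance.

The recovery proved here is asymptotic and in averaged norms. We do not claim that $\mathcal U_n$ exactly inverts the smoothed estimator at a fixed sample size. Recovery in operator norm and the asymptotic theory at $c=1$ remain open.

## Supplementary material: proofs

### A.1. An elementary inequality

Fix $\alpha\in(0,1)$ and let $M(x_1,x_2):=x_1^\alpha x_2^{1-\alpha}$. This function is concave and homogeneous, hence superadditive on $[0,\infty)^2$.

**Lemma A.1.** *Let $0\le x_k<y_k$ and $W_k\ge0$ for $k=1,2$. With $\Delta:=M(y_1,y_2)-M(x_1,x_2)$,*
$$\alpha\frac{W_1\Delta}{y_1-x_1}+(1-\alpha)\frac{W_2\Delta}{y_2-x_2}\ge M(W_1,W_2).\tag{A.1}$$
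*If all $x_k$ and $W_k$ are positive, equality requires $x_1/x_2=y_1/y_2$.*

*Proof.* By the arithmetic–geometric mean inequality, the left side is at least $M(W_1,W_2)\,\Delta/M(y_1-x_1,y_2-x_2)$. By superadditivity the last ratio is at least one. Equality in this step is the equality case of Hölder's inequality. □

### A.2. Proofs for Section 2

**Proof of Theorem 2.1.** The function (2.1) is strictly convex. It tends to $+\infty$ at infinity and at the boundary of its domain, so it has a unique minimizer. Multiplying (2.2) by arbitrary numbers $g_i$ and summing gives
$$\sum_{i\in I}g_i=\sum_{i\in I}\omega_i\frac{g_i}{\mu_i}+\frac1n\sum_{i<j\text{ in }I}(\delta_i+\delta_j)\frac{g_j-g_i}{\mu_j-\mu_i}.\tag{A.2}$$
For $g=\mu$ the right side is
$$\frac{(n-q+1)+(q-1)}n\sum_{i\in I}\delta_i+\frac qn\sum_{j\le r}\delta_j=\sum_{i=1}^p\delta_i,$$
because $q=n$ whenever $r>0$.

Let $\tilde\mu=\mathcal U_n(\tilde\delta)$ and $g_i=M(\mu_i,\tilde\mu_i)$. Average the two versions of (A.2) with weights $\alpha$ and $1-\alpha$. Apply (A.1) to each term, with $x_1=x_2=0$ for the terms containing $\omega_i$. This gives
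$$\sum_{i\in I}g_i\ge\sum_{i\in I}M(\omega_i,\tilde\omega_i)+\frac1n\sum_{i<j\text{ in }I}M(\delta_i+\delta_j,\tilde\delta_i+\tilde\delta_j)\ge\sum_{i=1}^pM(\delta_i,\tilde\delta_i).$$
The last step uses superadditivity and the same count as before. Since traces are preserved, (2.3) follows.

Finally, put $b:=\max_i\delta_i$, $L:=\max(1,p/n)$, and $m_k:=n^{-1}\sum_{i\in I}(\mu_i/b)^k$ for $k\ge1$. Put $m_0:=1\ge q/n$. Since $\omega_i\le Lb$, taking $g=\mu^k$ in (A.2) yields
$$m_k\le Lm_{k-1}+\sum_{l=0}^{k-1}m_lm_{k-1-l}\le2L\sum_{l=0}^{k-1}m_lm_{k-1-l}.$$
Comparison with the Catalan recursion gives $m_k\le(8L)^k$. Letting $k\to\infty$ shows that $\mu_p\le8Lb$. □

**Proof of Theorem 2.2.** We use a form of the Stein–Haff identity in which convexity takes care of the singularities. Write $Y=X\Sigma^{1/2}$ with $X$ standard normal, and let $\sigma_i:=\sqrt{n\lambda_i}$. For constants $0\le a_{r+1}\le\dots\le a_p$, set $\varphi(X):=\sum_{i\in I}a_i\sigma_i$.

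This is a nonnegative combination of Ky Fan norms of $Y$. It is therefore convex, Lipschitz, and homogeneous of degree one, and its distributional Laplacian is a nonnegative measure. It is smooth on the open set of full measure where the $\sigma_i$, $i\in I$, are positive and distinct. Euler's identity and Gaussian integration by parts give
$$\mathbb E\varphi=\mathbb E\langle X,\nabla\varphi\rangle\ge\mathbb E\,\nabla^2\varphi,$$
where $\nabla^2$ is the pointwise Laplacian on that set.

Second-order perturbation of the eigenvalue $\sigma_i^2$ of $Y'Y$ gives
$$|\nabla\sigma_i^2|^2=4\sigma_i^2d_i,\qquad\tfrac12\nabla^2\sigma_i^2=nd_i+\sum_{j\ne i}\frac{\sigma_i^2d_j+\sigma_j^2d_i}{\sigma_i^2-\sigma_j^2},$$
where the sum includes the null indices. By the chain rule,
$$\sigma_i\nabla^2\sigma_i=(n-q)d_i+\sum_{j\le r}d_j+\sum_{j\in I\setminus\{i\}}\frac{\sigma_i^2(d_i+d_j)}{\sigma_i^2-\sigma_j^2}.$$
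With $g_i:=a_i\sigma_i$ and $\omega_i^-:=n^{-1}[(n-q)d_i+\sum_{j\le r}d_j]$, we obtain
$$\mathbb E\sum_{i\in I}g_i\ge\mathbb E\Big[\sum_{i\in I}\omega_i^-\frac{g_i}{\lambda_i}+\frac1n\sum_{i<j\text{ in }I}(d_i+d_j)\frac{g_j-g_i}{\lambda_j-\lambda_i}\Big].\tag{A.3}$$
The right side is linear in $d$, with nonnegative coefficients that depend only on $\lambda$. We may therefore replace $d$ by $\mathbb E[d\mid\lambda]$.

Condition on the second sample and take $a_i=(\tilde\lambda_i/n)^{1/2}$, so that $g_i=(\lambda_i\tilde\lambda_i)^{1/2}$. Do the same with the samples exchanged, and average. Lemma A.1 with $\alpha=1/2$ applies as in the previous proof. The count now has $n-1$ in place of $n$, so
$$\mathbb E\sum_i(\lambda_i\tilde\lambda_i)^{1/2}\ge\Big(1-\frac1n\Big)\mathbb E\sum_i(d_i\tilde d_i)^{1/2}.$$
Together with $\mathbb E\sum_i\lambda_i=\sum_id_i=\mathsf{Tr}\,\Sigma$ and $2(d_i\tilde d_i)^{1/2}\le d_i+\tilde d_i$, this proves (2.4).

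For (2.5), replace $(\tilde\lambda,\tilde d)$ by $(\mathcal U_n(\delta),\delta)$. Its counterpart of (A.3) follows from (A.2) by lowering $n-q+1$ to $n-q$. □

### A.3. Proof of Theorem 3.1

We use standard facts about the Stieltjes transform of a finite positive measure (Simon, 2005, Chapter 11). The boundary value of its imaginary part is almost everywhere $\pi$ times the absolutely continuous density. The singular part is concentrated where that boundary value is $+\infty$.

**Lemma A.2.** *Let $F$ be any compactly supported distribution on $[0,\infty)$ with mass $s_0$ at zero and absolutely continuous density $f$. Define $w$ and $\delta_F$ by (3.1)–(3.2). Then*
$$\frac1{w(z)}=1+\int\frac{d\nu(y)}{y-z}$$
*for a positive measure $\nu$ of total mass $c\int y\,dF$. Its absolutely continuous density is $c\delta_Ff$. Its mass at zero is $cs_0\delta_F(0)$ if $c>1$, and zero if $c<1$.*

*Proof.* The function $1/w-1$ maps $\mathbb C^+$ to itself and is asymptotic to $-cz^{-1}\int y\,dF$ at infinity. This gives the representation and the total mass. The density follows from $\operatorname{Im}(1/w)=\pi cxf/|w|^2$.

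The mass at zero is $\lim_{\eta\downarrow0}-\mathrm i\eta/w(\mathrm i\eta)$. Since
$$w(z)=(1-c)_++cz\int_{(0,\infty)}\frac{dF(y)}{z-y},$$
this limit is zero for $c<1$ and $(c-1)\delta_F(0)$ for $c>1$. □

Comparing total masses, a spectrum is trace-preserving if and only if $d\nu=c\,\delta_F\,dF$. With $Q=Q_F$ and $D=D_F$, this reads
$$\frac1{w(z)}=1+c\int_0^1\frac{D(s)}{Q(s)-z}\,ds.\tag{A.4}$$

**Lemma A.3.** *Let $Q$ be bounded and nondecreasing, zero on $(0,s_0)$, and positive on $J$. Define $w$ from the law $F$ of $Q$. Let $D\ge0$ be integrable, and put $\omega(s):=(1-c)_+D(s)+c\int_0^{s_0}D$. Consider*
$$\int_Jg\ \ge\ \int_J\omega\,\frac gQ+c\iint_{s<t\text{ in }J}\big(D(s)+D(t)\big)\frac{g(t)-g(s)}{Q(t)-Q(s)}\,ds\,dt.\tag{A.5}$$
*Identity (A.4) holds if and only if (A.5) is an equality for every $g=Q^k$, $k\ge1$, with the difference quotient read as a polynomial. If (A.4) holds and $F$ has no positive atoms, then (A.5) holds for every bounded nondecreasing $g\ge0$.*

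*Proof.* Set
$$e:=(1-c)_+,\quad\beta:=c\int_0^{s_0}D,\quad A(z):=c\int_J\frac{ds}{z-Q},\quad C(z):=c\int_J\frac{D\,ds}{z-Q}.$$
Then $w=e+zA$, and (A.4) says that $w\,(1-C-\beta/z)=1$. Since $e\beta=0$, this is equivalent to
$$zA-(1-e)=eC+\beta A+zAC.$$
As $1-e=c(1-s_0)$, the last display is $c$ times the equality in (A.5) for $g=Q/(z-Q)$. Expanding in powers of $1/z$ proves the first claim.

By polynomial approximation, equality extends to $g=G\circ Q$ for every $C^1$ function $G$ with $G(0)=0$. Now let $g$ be bounded, nonnegative, and nondecreasing, and extend it by limits to the endpoints of $J$. If $F$ has no positive atoms, then $g=G\circ Q$ on $J$ with $G=g\circ F$.

Set $G=0$ on $(-\infty,0]$ and mollify it from the left. The resulting smooth nondecreasing functions are uniformly bounded, vanish at zero, and converge to $G$ off a countable set. Apply dominated convergence to the left side of (A.5) and Fatou's lemma to the right side. □

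**Part (a).** Write $Q_k,D_k,\omega_k$ for the objects belonging to $F_k$. Apply (A.5) to both spectra with $g=M(Q_1,Q_2)$, and average with weights $\alpha$ and $1-\alpha$. Lemma A.1 and superadditivity give
$$\begin{aligned}\int_0^1M(Q_1,Q_2)&\ge\int_JM(\omega_1,\omega_2)+c\iint_{s<t\text{ in }J}M\big(D_1(s)+D_1(t),\,D_2(s)+D_2(t)\big)\\&\ge\big[(1-c)_++c(1-s_0)\big]\int_JM(D_1,D_2)+c(1-s_0)\int_0^{s_0}M(D_1,D_2)\\&=\int_0^1M(D_1,D_2).\end{aligned}$$
Trace preservation turns this into (3.3).

The $D_k$ are positive almost everywhere on $J$. By Lemma A.1, equality therefore forces $Q_1/Q_2$ to be constant there. Conversely, $Q_2=tQ_1$ implies $D_2=tD_1$ and gives equality.

**Parts (b) and (c).** Uniqueness follows from (a). Suppose that $0<a\le D\le b$, and let $p/n\to c$. Let $\bar\delta_n$ be the vector of averages of $D$ over the $p$ equal cells of $(0,1)$, so that $\bar\delta_n\to D$ in $L^1$.

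The functions $\mu_n:=\mathcal U_n(\bar\delta_n)$ are nondecreasing and uniformly bounded by Theorem 2.1. By Helly's theorem, every subsequence has a further subsequence converging almost everywhere to a bounded nondecreasing function $Q$, which vanishes on $(0,s_0)$.

Taking $g\equiv1$ in (A.2) gives $\sum_{i\in I}\omega_i/\mu_{n,i}=q$. Since $\omega_i\ge a|1-p/n|$, Fatou's lemma shows that $Q>0$ on $J$. Next take $g=\mu_n^k$ in (A.2), divide by $p$, and pass to the limit. All difference quotients are polynomials in bounded variables, and the omitted diagonal contributes $O(1/p)$. We obtain equality in (A.5) for every $g=Q^k$, and hence (A.4).

Let $F$ be the law of $Q$. By (A.4), the measure $\nu$ is the image of $cD(s)\,ds$ under $Q$, so $caF\le\nu\le cbF$. If $F$ had a singular part on $(0,\infty)$, then at some $x>0$ both $|w(x+\mathrm i\eta)|$ and $|1/w(x+\mathrm i\eta)|$ would tend to infinity as $\eta\downarrow0$, which is impossible. (This is the classical Aronszajn–Donoghue argument.)

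Thus $F$ is a spectrum, and $\nu$ is absolutely continuous away from zero. Lemma A.2 gives $d\nu=c\,\delta_F\,dF$, so $F$ is trace-preserving. Because $Q$ is strictly increasing on $J$, comparing the two descriptions of $\nu$ shows that $D_F=D$ almost everywhere on $J$. Comparing the masses at zero gives the same conclusion on $(0,s_0)$. This proves (b).

By uniqueness, the whole sequence $\mu_n$ converges to $Q_F$ in $L^1$. For a general sequence as in (c), Theorem 2.1 gives
$$B^2\big(\mathcal U_n(\delta_n),\mu_n\big)\le B^2(\delta_n,\bar\delta_n)\le\|\delta_n-\bar\delta_n\|_1\to0 .$$
Now use $\|X_1-X_2\|_1\le B(X_1,X_2)\,\|\sqrt{X_1}+\sqrt{X_2}\|_2$. □

### A.4. Remaining proofs for Section 3

We use the following results of Silverstein (1995) and Silverstein and Choi (1995). For $F=F_{c,H}$, the companion Stieltjes transform $-w(z)/z$ extends continuously to $\mathbb R\setminus\{0\}$, and $F$ has a continuous density on $(0,\infty)$. On $\mathbb C^+$, the function $u:=z/w$ has positive imaginary part and satisfies the Marčenko–Pastur equation, which in our notation is
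$$w=1+c\int\frac{t}{u-t}\,dH(t).\tag{A.6}$$
For $c\ne1$, comparison with the identity covariance matrix shows that $F$ has mass $s_0$ at zero and that its positive part has compact support in $(0,\infty)$.

**Proof of Proposition 3.1.** Multiplying (A.6) by $u$ gives
$$z=u+c\int t\,dH+c\int\frac{t^2}{u-t}\,dH .$$
Taking imaginary parts shows that $c\int t^2|u-t|^{-2}dH\le1$. By the Cauchy–Schwarz inequality, $u-z$ is bounded on $\mathbb C^+$ and
$$|w-1|\le\sqrt c.\tag{A.7}$$
Hence $1/w=u/z$ is bounded near every nonzero real point. The measure $\nu$ is therefore absolutely continuous away from zero, and $F$ is trace-preserving by Lemma A.2.

Let $f(x)>0$. Then $u=x/w(x)\in\mathbb C^+$, and (A.6) holds at $z=x$. With $\delta=\delta_F(x)$, the definitions and the imaginary parts of the two equations above give
$$|u|^2=x\delta,\qquad w=\frac{\bar u}{\delta},\qquad c\int\frac{t\,dH}{|u-t|^2}=\frac1\delta,\qquad c\int\frac{t^2\,dH}{|u-t|^2}=1.\tag{A.8}$$
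The last two identities express $\delta$ as a weighted average of $t$.

For two such points $x_1<x_2$, we have $u_1\ne u_2$ and
$$w_1-w_2=-(u_1-u_2)\,c\int\frac{t\,dH}{(u_1-t)(u_2-t)}.$$
The Cauchy–Schwarz inequality gives $\delta_1\delta_2|w_1-w_2|^2\le|u_1-u_2|^2$. Expanding both sides with (A.8), the cross terms cancel and leave
$$x_1\delta_2+x_2\delta_1\le x_1\delta_1+x_2\delta_2 .$$
Thus $\delta_1\le\delta_2$. Equality requires $(u_1-t)/(\bar u_2-t)$ to be constant on the support of $H$. As $u_1\ne\bar u_2$, this happens only for a point mass.

Finally, let $c>1$ and $v:=(c-1)\delta_F(0)>0$. At $z=0$ we have $w=0$ and $u=-v$. By (A.6), $d\Pi(t):=ct(v+t)^{-1}dH(t)$ is a probability measure, and
$$\int t^{-1}d\Pi=\frac{c-1}{v}=\frac1{\delta_F(0)}.$$
So $\delta_F(0)$ is a weighted harmonic mean of $t$.

At a point with $f(x)>0$, subtracting the two versions of (A.6) gives $w=(u+v)G$, where $G:=\int(u-t)^{-1}d\Pi$. Hence $(u+v)/x=1/(uG)$, with $uG=1+\int t(u-t)^{-1}d\Pi$. Taking imaginary parts and applying the Cauchy–Schwarz inequality,
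$$\delta_F(x)=\frac{\int t|u-t|^{-2}d\Pi}{|G|^2}\ge\frac1{\int t^{-1}d\Pi}=\delta_F(0).$$
Equality requires $t/(u-t)$ to be constant on the support of $H$, which again forces a point mass. □

**Proof of Corollary 3.1.** Combine Proposition 3.1 with Theorem 3.1(a). For the last claim, $F$ determines $\int t(u-t)^{-1}dH$ on a nonempty open set of values of $u$ by (A.6), and hence determines $H$. □

**Proof of Theorem 3.2.** Write $Q=Q_F$, and let $D$ be the nondecreasing version of $D_F$. By passing to subsequences, we may argue pathwise with $\hat\delta\to D$ and $\lambda\to Q$ in $L^1$. Monotone rearrangement is an $L^1$ contraction, so $\hat\delta^\uparrow\to D$. Theorem 3.1(c) gives $\mu\to Q$, which proves the first claim.

Let $\Gamma_n$ be the probability measure on $(0,1)^2$ with density $p(v_i'u_j)^2$ on cell $(i,j)$. Both of its marginals are uniform. Since $v_i'u_j\ne0$ implies $\hat\delta_i^\uparrow=\hat\delta_j$,
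$$\int|D(s)-D(t)|\,d\Gamma_n\le\|\hat\delta^\uparrow-D\|_1+\|\hat\delta-D\|_1\to0 .$$
Any weak limit $\Gamma$ has uniform marginals, and $D$ and $Q$ are bounded with only countably many discontinuities. Thus $D(s)=D(t)$ holds $\Gamma$-almost surely. If $H$ is not a point mass, Proposition 3.1 implies that $Q(s)=Q(t)$ holds $\Gamma$-almost surely. Therefore $\int(Q(s)-Q(t))^2d\Gamma_n\to0$.

Let $\bar Q$ be the vector of cell averages of $Q$. Since $\bar Q\to Q$ in $L^2$,
$$\frac1p\Big\|\sum_i\bar Q_iv_iv_i'-\sum_j\bar Q_ju_ju_j'\Big\|_F^2=\int\big(\bar Q(s)-\bar Q(t)\big)^2d\Gamma_n\to0 .$$
In normalized trace norm, the first matrix is at distance $\|\mu-\bar Q\|_1$ from $\check S$, and the second is at distance $\|\lambda-\bar Q\|_1$ from $S$. Both distances tend to zero. As $p^{-1}\|\cdot\|_{\mathrm{tr}}\le p^{-1/2}\|\cdot\|_F$, the second claim follows.

The last claim follows from $\|\cdot\|_F^2\le\|\cdot\|_{\mathrm{op}}\|\cdot\|_{\mathrm{tr}}$, the boundedness of $\lambda_p$, and the bound on $\mu_p$ in Theorem 2.1. □

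### A.5. Proofs for Sections 4 and 5

**Proof of Theorem 4.1.** Subscripts now refer to the two populations. Since $c<1$, each $w_k$ is continuous on the closed upper half-plane. By (A.7), it satisfies $\operatorname{Re}w_k\ge1-\sqrt c>0$, and also $\operatorname{Im}w_k\le0$. Hence
$$K(z):=z\Big(\frac1{w_1(z)w_2(z)}-1\Big)$$
is bounded and continuous there, with a real limit $K_\infty$ at infinity. On the real line, $h:=\pi^{-1}\operatorname{Im}K$ is continuous and compactly supported in $(0,\infty)$. It is nonnegative because $\arg w_k\in(-\pi/2,0]$.

Write $T\phi(x):=PV\int\phi(y)(x-y)^{-1}dy$, an antisymmetric bounded operator on $L^2(\mathbb R)$. Let $N:=F_1-F_2$, which is $C^1$ with compact support. Almost everywhere on $\mathbb R$,
$$K=K_\infty-Th+\mathrm i\pi h,\qquad\frac{w_1-w_2}{x}=c\,(TN'-\mathrm i\pi N').$$
The product of the left sides is $(w_2+1/w_2)-(w_1+1/w_1)$. Also, $\operatorname{Im}(w_k+1/w_k)=\pi c(\delta_k-x)f_k$. Therefore
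$$(\delta_2-x)f_2-(\delta_1-x)f_1=h\,TN'+N'\,Th-K_\infty N'.$$

Let $\psi$ be convex and $C^1$, with $\psi(0)=0$. Multiply by $\psi'(N)$, integrate, and use antisymmetry:
$$\int\psi'(N)\big[(\delta_2-x)f_2-(\delta_1-x)f_1\big]dx=\int h\,\big[\psi'(N)\,TN'-T(\psi\circ N)'\big]dx.\tag{A.9}$$
The last bracket is nonnegative almost everywhere, by the inequality of Córdoba and Córdoba (2003). Indeed, integration by parts gives $T\phi'(x)=PV\int[\phi(x)-\phi(y)](x-y)^{-2}dy$ almost everywhere for compactly supported $C^1$ functions $\phi$. The bracket thus equals
$$PV\!\int\frac{\psi(N(y))-\psi(N(x))-\psi'(N(x))\,(N(y)-N(x))}{(x-y)^2}\,dy\ \ge\ 0 .$$

Letting $\psi'$ increase to the indicator of $(0,\infty)$ in (A.9) yields
$$\int_{\{F_1>F_2\}}(\delta_2-x)\,dF_2\ge\int_{\{F_1>F_2\}}(\delta_1-x)\,dF_1 .$$
Under either substitution $x=Q_k(s)$, the domain of integration becomes $A:=\{s:Q_1(s)<Q_2(s)\}$, up to a null set. Consequently,
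$$\int_0^1(Q_2-Q_1)_+=\int_A(Q_2-Q_1)\le\int_A(D_2-D_1)\le\int_0^1(D_2-D_1)_+ .$$

Rescaling $H_1$ by $t>0$ multiplies both $Q_1$ and $D_1$ by $t$. This proves (4.1) for $\chi(x)=(x-t)_+$. Affine functions give equality by trace preservation. Both ratios in (4.1) range over a compact subinterval of $(0,\infty)$. On such an interval, every convex function is an affine function plus a positive mixture of the functions $(x-t)_+$. □

**Proof of Corollary 4.2.** We first verify that $\delta_{F^\circ}=\ell$, taking $m=1$ without loss of generality. Put $V:=\int t(u-t)^{-1}dH^\circ$. The quadratic equation for the Stieltjes transform of the Marčenko–Pastur law gives $(1+V)/u=V(1-\kappa V)$. Using $w=1+cV$, $z=uw$, and $(1-\varrho)c=\varrho\kappa$,
$$\begin{aligned}c\int\frac{\ell(y)\,dF^\circ(y)}{z-y}&=(1-\varrho)(w-1)+\varrho\,\frac{w-1+c}{z}\\&=\frac{cV}{w}\big[(1-\varrho)(1+cV)+\varrho(1-\kappa V)\big]=1-\frac1w .\end{aligned}$$
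Comparison with (A.4) gives $D_{F^\circ}=\ell\circ Q_{F^\circ}$. Corollary 4.1 now yields
$$\|Q_F-Q_{F^\circ}\|_1\le\|D_F-\ell\circ Q_{F^\circ}\|_1\le\|D_F-\ell\circ Q_F\|_1+(1-\varrho)\|Q_F-Q_{F^\circ}\|_1 .$$
Rearrange, square, and use $\|\cdot\|_1\le\|\cdot\|_2$. □

**Proof of Theorem 5.1.** By Proposition 3.1, $D_2\equiv\delta_{F_1}(0)\le D_1$. In particular $\delta_{F_2}(0)=\delta_{F_1}(0)$, so (3.2) gives $\int_J1/Q_1=\int_J1/Q_2$. If $Q_1\ge Q_2$ held almost everywhere, we would have $Q_1=Q_2$ and hence $H_1=H_2$, a contradiction. So $Q_1<Q_2$ on a set of positive measure, and trace preservation gives
$$\|Q_1-Q_2\|_1>\int_0^1(Q_1-Q_2)=\int_0^1(D_1-D_2)=\|D_1-D_2\|_1 .\qquad\square$$

## References

Bahr, J. and Boschert, N. (2021). Free moment measures and laws. arXiv:2107.11953.

Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

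Bun, J., Bouchaud, J.-P. and Potters, M. (2017). Cleaning large correlation matrices: Tools from random matrix theory. *Phys. Rep.* **666** 1–109.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* **268** 3834–3866.

Córdoba, A. and Córdoba, D. (2003). A pointwise estimate for fractionary derivatives with applications to partial differential equations. *Proc. Natl. Acad. Sci. USA* **100** 15316–15317.

Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

Février, M., Nica, A. and Szpojankowski, K. (2024). Free denoising via overlap measures and c-freeness techniques. arXiv:2412.20792.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151** 233–264.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* **88** 365–411.

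Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli* **28** 1519–1547.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Shargorodsky, E. and Toland, J.F. (2008). Bernoulli free-boundary problems. *Mem. Amer. Math. Soc.* **196**, no. 914.

Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large-dimensional random matrices. *J. Multivariate Anal.* **55** 331–339.

Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large-dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. Providence, RI: Amer. Math. Soc.

Stein, C. (1986). Lectures on the theory of estimation of many parameters. *J. Math. Sci.* **34** 1373–1403.

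Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence, RI: Amer. Math. Soc.

Yin, Y.Q., Bai, Z.D. and Krishnaiah, P.R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78** 509–521.
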